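# What the Signs Are Worth: Approximation Thresholds for a Reformulation of Multilinear Least-squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Starting points for the multilinear least-squares problem can be obtained by minimizing a sum of $L$ regularized quadratic forms subject to a prescribed component-wise product. This auxiliary problem splits into an outer choice of signs and inner problems with fixed signs. We ask how much a polynomial-time method gains, in the worst case, from being given the signs. Let $L\ge3$ be fixed, and let $\kappa=1+1/\mu$, where $\mu>0$ is a fixed rational regularization parameter. With free signs, we find the exact approximation threshold $\rho_L(\kappa)$. A randomized algorithm approaches this ratio, and every smaller constant ratio is NP-hard. As $\kappa\to\infty$, the threshold is asymptotic to $C_L\kappa^{2/(L+1)}$ with an explicit $C_L$. With given signs, the threshold is asymptotic to $(\kappa/4)^{1/L}$. In particular, the inner problems are NP-hard when $\mu$ is small.

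**Keywords:** Global optimization; Multilinear least-squares; Semidefinite relaxation; Hardness of approximation

## 1 Introduction

Let $b\in R^m$ and $A_i\in R^{m\times n_i}$, $i=1,\ldots,L$, and let $\circ$ denote the component-wise product. The multilinear least-squares (MLLS) problem is

$$\min_x\ \|b-(A_1x_1)\circ\ldots\circ(A_Lx_L)\|^2. \tag{1}$$

It describes the design of a cascade of $L$ sparse sub-filters with desired frequency response $b$. Norell et al. [11] proposed to start a local method for (1) from a solution of

$$\min_{x,y}\ \sum_{i=1}^L\left(\|y_i-A_ix_i\|^2+\mu\|y_i\|^2\right)\quad\text{s.t.}\quad y_1\circ\ldots\circ y_L=b, \tag{2}$$

where $\mu>0$ and, as we assume throughout, $b>0$.

Andersson, Burdakov, Knutsson and Zikrin [2] treat (2) on two levels. An outer problem selects the signs of $y$, and an inner problem minimizes over the selected orthant. They regard the inner problem as easy, point out that the signs are often largely known in applications, and improve them one component at a time. The method comes with no bound on its distance from the optimum.

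The aim of this paper is to determine what can be guaranteed in polynomial time, with and without the signs. Put $\kappa=1+1/\mu$. The ratio $\kappa$ is trivial, and the sign search of [2] does no better in the worst case (Section 2). For fixed $L$, fixed rational $\kappa>1$ and any $\varepsilon>0$, we prove the following.

| | Ratio attained ($L\ge2$) | NP-hard ratio ($L\ge3$) |
|---|---|---|
| Signs given | $\left(\frac{1+\sqrt\kappa}{2}\right)^{2/L}+\varepsilon$, deterministic | $(1-\varepsilon)(\kappa/4)^{1/L}$, for $\kappa\ge\kappa_0(L,\varepsilon)$ |
| Signs free | $\rho_L(\kappa)+\varepsilon$, randomized | $\rho_L(\kappa)-\varepsilon$, for every $\kappa$ |

The constant $\rho_L(\kappa)$ is defined in (7), and it is asymptotic to $C_L\kappa^{2/(L+1)}$ as $\kappa\to\infty$. Thus the signs lower the exponent from $2/(L+1)$ to $1/L$, and no further. All these statements concern problem (2). We claim no approximation ratio for (1).

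We know of no earlier guarantee or hardness result for (2), but several of our tools are borrowed. The analysis of Gaussian rounding through its linear part goes back to Rietz [13], Nesterov [10] and Alon and Naor [1]. Luo et al. [9] studied rounding for norm minimization under non-convex quadratic constraints, with ratios that grow with $m$. Yuan and Parrilo [15] used geometric means in a relaxation for products of forms, and Ebrahimnejad et al. [5] proved matching hardness for products of linear forms. Our reductions use the label cover subspaces of Guruswami et al. [7] and Briët et al. [4]. Gillis et al. [6] proved NP-hardness of a different sign selection problem, for low-rank matrices.

A new difficulty in (2) is that the relaxation replaces each product equality by an inequality, and rounding must repair the slack at no extra cost. We resolve this with a monotonicity theorem for the distance to the hypersurface $u_1\cdots u_L=t$. Nearest points on this hypersurface were studied in [2, 3, 8].

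Section 2 normalizes the problem, and Section 3 proves the monotonicity theorem. The algorithms are given in Section 4 and the hardness results in Section 5. Section 6 evaluates the threshold, and Section 7 concludes.

## 2 Problem reformulation

Eliminating $x$ from (2) and dividing by $\mu$ gives

$$F^*=\min_y\ F(y)=\sum_{i=1}^Ly_i^TP_iy_i\quad\text{s.t.}\quad y_1\circ\ldots\circ y_L=b, \tag{3}$$

where

$$y_i^TP_iy_i=\|y_i\|^2+(\kappa-1)\,\mathrm{dist}^2(y_i,\mathrm{range}\,A_i). \tag{4}$$

Our algorithms use only $I\preceq P_i\preceq\kappa I$. Our hard instances have the form (4).

Let $e$ be the vector of ones. For sign vectors with $s_1\circ\ldots\circ s_L=e$, the *inner problem* is (3) with the added constraints $\mathrm{sign}(y_i)=s_i$. Its value is denoted by $\phi(s)$. We call the $k$th components of $y_1,\ldots,y_L$ the $k$th *row* of $y$, and write them as $y_{1k},\ldots,y_{Lk}$.

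Multiplying the $y_i$ by positive numbers with product one preserves feasibility and signs. By the arithmetic-geometric mean (AM-GM) inequality,

$$F(y)\ge L\prod_{i=1}^L\left(y_i^TP_iy_i\right)^{1/L}, \tag{5}$$

and a suitable rescaling gives equality. We call this rescaling *balancing*.

For $t>0$ and $a\in R^L$, let

$$H_t=\{u\in R^L:\ u_1\cdots u_L=t\},\qquad D(a,t)=\mathrm{dist}^2(a,H_t).$$

With $\theta=1-1/\kappa$, define

$$\Phi(a)=\min_{u\in H_1}\left(\|u\|^2+(\kappa-1)\|u-a\|^2\right)=\kappa D(\theta a,1)+\theta\|a\|^2. \tag{6}$$

Let $g$ be a standard Gaussian vector in $R^L$, and put

$$\rho_L(\kappa)=\frac1L\min_{c\in R^L}\mathbb E\,\Phi(c\circ g). \tag{7}$$

The minimum is attained, since the expectation is continuous in $c$ and at least $\theta\|c\|^2$. Moreover, $\rho_L(\kappa)>1$, because $\Phi(a)\ge L$, with equality only if all $|a_i|=1$.

The point $y_1=\ldots=y_L=b^{1/L}$ minimizes $\sum\|y_i\|^2$ over the feasible set, so its value is at most $\kappa F^*$. The following example shows that the sign search of [2] cannot guarantee more.

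**Example.** Let $b=e$. Index the rows by pairs $(l,\xi)$, where $\xi\in\{\pm1\}^L$ has product one. Let $A_i$ have two columns, $\xi_i$ and a positive vector $v$ that depends only on $l$. The point $y_i=\xi_i$ shows that $F^*=Lm$.

Let $p$ be the projection of $e$ onto $v$. Take $v$ equal to one on a small fraction of the rows and much smaller elsewhere, so that $\|p\|^2\le\varepsilon m$ and $0<p\le e/\theta$. Then $P_ie=\kappa e-(\kappa-1)p\ge0$ does not depend on $i$. By strict convexity and AM-GM, the point $y_1=\ldots=y_L=e$ is the unique solution of the inner problem with positive signs. Its value is at least $(\kappa-(\kappa-1)\varepsilon)F^*$.

The test in [2, Theorem 1] keeps the signs of row $k$ if $(P_i)_{kk}-(P_ie)_k>0$ for all $i$. After repeating each row sufficiently often, this quantity is $(\kappa-1)(p_k-O(1/m))>0$. So the search, started from positive signs, stops at once.

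## 3 Theoretical background for rounding

For a fixed $a$, the function $D(a,\cdot)$ need not be monotone, since it vanishes at $t=a_1\cdots a_L$. Averaging restores monotonicity.

**Theorem 1** *Let $L\ge2$, and let $z\in R^L$ have independent centered Gaussian components. Then $\Psi(t)=\mathbb E\,D(z,t)$ is nondecreasing for $t>0$.*

**Proof.** By continuity, we may assume that all variances are positive. Let $p$ be the density of $z$.

Almost every $a$ has a unique nearest point $u\in H_t$, and at such points $\nabla_aD=2(a-u)$. The Lagrange conditions give a number $r$ such that

$$a=T(u,r):=(u_1-r/u_1,\ldots,u_L-r/u_L).$$

Differentiating the identity $D(a,t)=t^{2/L}D(t^{-1/L}a,1)$, we obtain

$$t\,\partial_tD(a,t)=\tfrac2L\,u^T(u-a)=2r. \tag{8}$$

The difference quotients in $t$ are locally bounded by a multiple of $1+\|a\|^2$, so $t\Psi'(t)=2\,\mathbb E\,r$. It remains to show that $\mathbb E\,r\ge0$.

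Changing an even number of signs preserves $H_t$, $p$ and $r$. We therefore consider only $u>0$. Put $\omega(u)=\min_{i\ne j}u_iu_j$ and $a=T(u,r)$. We need two facts.

(a) *If $u$ has distinct components and is a nearest point to $a$, then $r\ge-\omega(u)$.* Indeed, exchanging $u_i$ and $u_j$ changes the squared distance to $a$ by

$$2(u_i-u_j)(a_i-a_j)=2(u_i-u_j)^2\left(1+\frac r{u_iu_j}\right),$$

which must be nonnegative.

(b) *If $0<r<\omega(u)$, then $u$ is the unique nearest point to $a$.* In this case,

$$a_i+a_j=(u_i+u_j)\left(1-\frac r{u_iu_j}\right)>0,\qquad i\ne j.$$

Suppose that $v\in H_t$ has two negative components $v_i,v_j$. We apply the reflection from the proof of [2, Theorem 1] and replace them by $-v_j,-v_i$. This changes the squared distance by $2(v_i+v_j)(a_i+a_j)<0$. Hence every nearest point is positive. For positive $v\in H_t$, AM-GM gives

$$\|v-a\|^2-\|u-a\|^2=\|v-u\|^2+2r\sum_i\left(\frac{v_i}{u_i}-1\right)\ge\|v-u\|^2,$$

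which proves (b).

Parametrize the positive part of $H_t$ by $w_i=\ln u_i$, $i<L$. Up to sign, the Jacobian of $(w,r)\mapsto T(u,r)$ is

$$J(u,r)=\sum_{i=1}^L\frac1{u_i}\prod_{j\ne i}\left(u_j+\frac r{u_j}\right).$$

This polynomial in $r$ has positive coefficients, so $J(u,r)\ge|J(u,-r)|$ for $r\ge0$. Also $|u_i-r/u_i|\le u_i+r/u_i$ for $r\ge0$, and hence $p(T(u,r))\ge p(T(u,-r))$.

Let $\Omega$ be the set of $(w,r)$ for which $u$ is the unique nearest point to $T(u,r)$. The map $T$ is injective on $\Omega$. Changing variables and using (a) and (b), we get

$$\begin{aligned}2^{1-L}\,\mathbb E\,r&=\int_\Omega r\,p(T(u,r))\,|J(u,r)|\,dw\,dr\\&\ge\int\!\!\int_0^{\omega(u)}r\,\Big[p(T(u,r))J(u,r)-p(T(u,-r))|J(u,-r)|\Big]\,dr\,dw\ \ge\ 0.\end{aligned}$$

This completes the proof. $\square$

## 4 Approximation algorithms

We begin with given signs. Replacing $P_i$ by $\mathrm{diag}(s_i)P_i\,\mathrm{diag}(s_i)$ preserves its eigenvalues, so we may take all signs positive.

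**Algorithm 1.** (Given signs)

1. Find a minimizer $\bar y$ of $F$ on the convex set $\{y>0:\ y_1\circ\ldots\circ y_L\ge b\}$.
2. Set $y_i=\bar y_i$ for $i<L$, and determine $y_L$ from $y_1\circ\ldots\circ y_L=b$.
3. Balance $y$ and return it.

**Theorem 2** *Let $L\ge2$ and $I\preceq P_i\preceq\kappa I$. Then Algorithm 1 returns a feasible point of the inner problem with*

$$F(y)\le\left(\frac{1+\sqrt\kappa}2\right)^{2/L}\phi(s).$$

**Proof.** Write $\|v\|_P=(v^TP_Lv)^{1/2}$. After step 2 we have $0<y_L\le\bar y_L$, so $\|y_L-\bar y_L/2\|\le\|\bar y_L\|/2$. Therefore

$$\|y_L\|_P\le\tfrac12\|\bar y_L\|_P+\tfrac{\sqrt\kappa}2\|\bar y_L\|\le\tfrac{1+\sqrt\kappa}2\|\bar y_L\|_P.$$

Now apply (5), with equality for the balanced point, and use $F(\bar y)\le\phi(s)$. $\square$

For free signs, we use the convex problem

$$F_{rel}=\min_{X_i\succeq0}\ \sum_{i=1}^L\mathrm{tr}(P_iX_i)\quad\text{s.t.}\quad\prod_{i=1}^L(X_i)_{kk}\ge b_k^2,\quad k=1,\ldots,m. \tag{9}$$

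The choice $X_i=y_iy_i^T$ shows that $F_{rel}\le F^*$. Let $c$ be a minimizer in (7). It depends only on $L$ and $\kappa$.

**Algorithm 2.** (Free signs)

1. Solve (9), and draw independent vectors $G_i\sim N(0,X_i)$.
2. Set $a_i=c_iG_i$ and $z_i=a_i-P_ia_i/\kappa$.
3. For each $k$, let row $k$ of $y$ be a point of $H_{b_k}$ nearest to row $k$ of $z$. Return $y$.

Steps 2 and 3 form one projected gradient step. Each projection is an instance of the one-row problem (9) of [2].

**Theorem 3** *Let $L\ge2$ and $I\preceq P_i\preceq\kappa I$. Then Algorithm 2 returns a feasible point of (3) with $\mathbb E\,F(y)\le\rho_L(\kappa)F_{rel}$.*

**Proof.** Let $f(g)\in H_1$ be a measurable choice of the minimizer defining $\Phi(c\circ g)$ in (6). Put

$$\epsilon_i=\mathbb E(f_i-c_ig_i)^2,\qquad\tau_i=\mathbb Ef_i^2+(\kappa-1)\epsilon_i.$$

The pair $(f,c)$ minimizes $\sum\tau_i$, and the minimum is $L\rho_L(\kappa)$. Optimality in $c$ gives $c_i=\mathbb Ef_ig_i$, whence $\tau_i=c_i^2+\kappa\epsilon_i$. We may also multiply the pairs $(f_i,c_i)$ by positive numbers with product one, so optimality forces all $\tau_i$ to be equal. Thus

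$$\mathbb E\,g_i(f_i-c_ig_i)=0,\qquad c_i^2+\kappa\epsilon_i=\rho_L(\kappa). \tag{10}$$

Since $P_i\preceq\kappa I$, the function $F$ is bounded above by

$$M(y)=\sum_i\left[a_i^TP_ia_i+2(P_ia_i)^T(y_i-a_i)+\kappa\|y_i-a_i\|^2\right]=Q+\kappa\sum_i\|y_i-z_i\|^2,$$

where $Q$ does not depend on $y$.

Put $\sigma_{ik}=\sqrt{(X_i)_{kk}}$ and $\hat b_k=\prod_i\sigma_{ik}\ge b_k$. Row $k$ of $z$, denoted by $z^{(k)}$, has independent centered Gaussian components. By Theorem 1, the output $y$ satisfies

$$\mathbb EF(y)\le\mathbb EQ+\kappa\sum_k\mathbb ED(z^{(k)},b_k)\le\mathbb EQ+\kappa\sum_k\mathbb ED(z^{(k)},\hat b_k)\le\mathbb EM(\tilde y)$$

for every random $\tilde y$ with $\tilde y_1\circ\ldots\circ\tilde y_L=\hat b$.

The vector $g^{(k)}=(G_{ik}/\sigma_{ik})_{i=1}^L$ is standard Gaussian. We choose $\tilde y_{ik}=\sigma_{ik}f_i(g^{(k)})$, so that

$$\tilde y_{ik}-a_{ik}=\sigma_{ik}\left(f_i(g^{(k)})-c_ig^{(k)}_i\right).$$

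The variable $(P_ia_i)_k$ is a multiple of $g_i^{(k)}$ plus a centered variable independent of $g^{(k)}$. By (10), the middle terms of $M(\tilde y)$ have mean zero. Using $P_i\succeq I$, we conclude that

$$\mathbb EM(\tilde y)=\sum_i\left[c_i^2\,\mathrm{tr}(P_iX_i)+\kappa\epsilon_i\,\mathrm{tr}X_i\right]\le\rho_L(\kappa)\sum_i\mathrm{tr}(P_iX_i).\qquad\square$$

For fixed $L$, $\kappa$ and $\varepsilon$ and rational data, both algorithms run in polynomial time if $\varepsilon$ is added to the ratios. The convex problems can be solved to any prescribed accuracy. So can the projections, which are algebraic problems in a fixed number of variables [12]. Distances are Lipschitz continuous, so accurate rational approximations of $c$ and $G_i$ suffice. Exact feasibility is kept by computing $y_L$ from the other factors. By Markov's inequality, the best of several runs of Algorithm 2 achieves the ratio with high probability.

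## 5 Hardness of approximation

Both reductions start from the following lemma. It is implicit in [4, Section 3], and we repeat the argument given there.

**Lemma 1** *For every $\delta\in(0,1/2)$ there is an $n$ with the following property. Given a finite set $V$ and a rational basis of a subspace $U\subseteq(R^n)^V$, it is NP-hard to distinguish between two cases:*

*(i) there is an $x\in U$ such that every $x_v$ is a standard basis vector;*

*(ii) for every $x\in U$, fewer than $\delta|V|$ elements $v$ satisfy both $\|x_v\|\le1/\delta$ and $\|x_v\|_\infty\ge\delta$.*

**Proof.** We use the smooth label cover theorem of [7], as stated in [4, Theorem 2.1]. An instance is a regular graph on $V$ with two maps $\pi_{vv'},\pi_{v'v}$ on $\{1,\ldots,n\}$ for each edge $vv'$. A labeling $\ell$ satisfies the edge if $\pi_{vv'}(\ell_v)=\pi_{v'v}(\ell_{v'})$. For all $\zeta,\gamma>0$, there are $d=d(\zeta)$ and $n=n(\zeta,\gamma)$ such that it is NP-hard to decide whether some labeling satisfies all edges or every labeling satisfies less than a fraction $\zeta$. This holds for instances with three properties:

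- every fiber of every map has at most $d$ elements;
- for each $v$, two distinct labels have the same image under $\pi_{vv'}$ for at most a fraction $\gamma$ of the edges at $v$;
- any fraction $\delta$ of the vertices spans at least a fraction $\delta^2/2$ of the edges.

Take $\zeta=\delta^{10}/64$ and $\gamma=\delta^{10}/(1024d^4)$. Define $U$ by the equations

$$\sum_{\ell:\ \pi_{vv'}(\ell)=j}x_v(\ell)=\sum_{\ell:\ \pi_{v'v}(\ell)=j}x_{v'}(\ell)$$

for all edges $vv'$ and all $j$. A labeling that satisfies all edges gives (i).

Suppose that $x$ violates (ii), and let $V_0$ be the set of vertices satisfying both inequalities. For $v\in V_0$, the set $B_v=\{\ell:|x_v(\ell)|\ge\delta/(4d)\}$ has at most $16d^2/\delta^4$ elements. The edges on which some $\pi_{vv'}$, $v\in V_0$, is not injective on $B_v$ form a fraction at most $256\gamma d^4/\delta^8=\delta^2/4$. So at least a fraction $\delta^2/4$ of all edges lie inside $V_0$ and are injective in this sense at both ends.

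On such an edge, choose $\ell$ with $|x_v(\ell)|\ge\delta$. The sum over its fiber has modulus at least $3\delta/4$. Hence the matching fiber at $v'$ contains an $\ell'$ with $|x_{v'}(\ell')|\ge\delta/2$.

Now label each $v\in V_0$ uniformly at random from the at most $4/\delta^4$ labels with $|x_v(\ell)|\ge\delta/2$. The expected fraction of satisfied edges is at least $(\delta^2/4)(\delta^8/16)=\zeta$. Thus (ii) holds whenever every labeling satisfies a smaller fraction. $\square$

**Theorem 4** *Fix $L\ge3$, a rational $\kappa>1$ and $\varepsilon>0$. It is NP-hard to approximate $F^*$ within the factor $\rho_L(\kappa)-\varepsilon$, even for $b=e$ and matrices of the form (4).*

**Proof.** Write $\rho=\rho_L(\kappa)$, and take $U$ from Lemma 1. Index the rows by pairs $(v,\xi)$, where $v\in V$, $\xi=(\xi_1,\ldots,\xi_L)$, $\xi_i\in\{\pm1\}^n$ and $\xi_1\circ\ldots\circ\xi_L=e$. Let the range of $A_i$ consist of the vectors with components $x_v^T\xi_i$, where $x\in U$.

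In case (i), these formulas give a feasible point with all components $\pm1$ and value $Lm$.

In general, minimizing over $y$ first and using (4) and (6) gives

$$\frac{F^*}m=\min_{x^1,\ldots,x^L\in U}\mathbb E_v\,\psi_v,\qquad\psi_v=\mathbb E_\xi\,\Phi\left((x_v^1)^T\xi_1,\ldots,(x_v^L)^T\xi_L\right),$$

where $v$ and $\xi$ are uniform. Let $K=\sqrt{L\rho/\theta}$. If some $\|x_v^i\|>K$, then $\psi_v\ge L\rho$ by (6).

We claim that for all small $\delta$, regardless of $n$, the conditions $\|x_v^i\|\le K$ and $\|x_v^i\|_\infty<\delta$ for all $i$ imply $\psi_v\ge L\rho-\varepsilon$. Otherwise, there is a sequence of counterexamples with $\delta\to0$ along which each $\|x_v^i\|$ converges to some $c_i$. The argument of $\Phi$ is a sum of $n$ independent centered vectors of norm at most $\sqrt L\delta$. Its components are uncorrelated, because the $\xi_i$ are pairwise independent for $L\ge3$. By Lindeberg's theorem, it converges in distribution to $c\circ g$. Since $\Phi$ is continuous and nonnegative, Fatou's lemma gives

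$$\liminf\psi_v\ge\mathbb E\,\Phi(c\circ g)\ge L\rho,$$

a contradiction.

Take such a $\delta$ with $\delta\le1/K$. In case (ii), we then have $\psi_v\ge L\rho-\varepsilon$ for all but a fraction $L\delta$ of the $v$. So $F^*\ge(1-L\delta)(L\rho-\varepsilon)m$, which exceeds $(\rho-\varepsilon)Lm$ when $\delta$ is small. $\square$

For the inner problem, the reduction must account for balancing, which allows all the error to be placed in one factor. We therefore build a separate test for each factor.

**Theorem 5** *Fix $L\ge3$ and $\varepsilon\in(0,1)$. There is a $\kappa_0$ such that, for every fixed rational $\kappa\ge\kappa_0$, it is NP-hard to approximate $\phi(e,\ldots,e)$ within the factor $(1-\varepsilon)(\kappa/4)^{1/L}$, even for matrices of the form (4).*

**Proof.** We choose a small rational $\eta>0$, then a small $\delta$, which fixes $n$ in Lemma 1, and finally a large $\kappa$. Put $\lambda=1-\eta$.

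Index the rows by $(j,\chi,v,\xi)$, where $1\le j\le L$, $\chi\in\{0,1\}$, $v\in V$ and $\xi\in\{\pm1\}^n$. The rows with a given $j$ form *block* $j$. Define

$$w_{ij}=\begin{cases}1,&i=j,\\ \eta,&i\ne j,\end{cases}\qquad\epsilon_{ij}=\begin{cases}1,&i\equiv j+1\pmod L,\\-1,&i\equiv j+2\pmod L,\\0,&\text{otherwise.}\end{cases}$$

Let $b$ have components $\eta^{L-1}(1-\chi\lambda^2)$. Let the range of $A_i$ consist of the vectors with components

$$w_{ij}\left(h+\chi\epsilon_{ij}\,x_v^T\xi\right),\qquad h\in R,\ x\in U. \tag{11}$$

Since $L\ge3$, each of them equals the constant $h$ on block $i$. Throughout this proof, squared norms of vectors in $R^m$ are multiplied by $L/m$, so that they become sums of block averages. Let $\tau_i$ denote $y_i^TP_iy_i$ in this normalization.

In case (i), take $h=1$ and $\lambda$ times the vector supplied by the lemma. This gives a positive feasible point with $\tau_i\le1+2L\eta^2$ for all $i$.

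In case (ii), we show that every positive feasible $y$ satisfies

$$\tau_1\cdots\tau_L\ge(\kappa-1)(\lambda^4/4-\eta). \tag{12}$$

For small $\eta$ and large $\kappa$, this proves the theorem by (5). We may assume that $\tau_1\cdots\tau_L\le\kappa$.

*Step 1: all factors but one are close to their subspaces.* Write $\tau_i=\|y_i\|^2(1+(\kappa-1)d_i^2)$, where $d_i\|y_i\|$ is the distance from $y_i$ to the range of $A_i$. By Hölder's inequality, $\prod\|y_i\|$ is bounded below by a positive number depending only on $L$ and $\eta$. Let $d_j$ be the largest of the $d_i$. For $i\ne j$, we have $(\kappa-1)^2d_i^4\prod_l\|y_l\|^2\le\kappa$, so $d_i=O(\kappa^{-1/4})$.

Rescale so that $\|y_i\|=1$ for $i\ne j$. This leaves $\tau_1\cdots\tau_L$ unchanged, and this product is now at least $\tau_j$. For $i\ne j$, let $p_i$ be the projection of $y_i$ onto the range of $A_i$, with parameters $h_i,x^i$ in (11).

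*Step 2: $1/2\le h_i\le1$ for $i\ne j$.* Block $i$ shows that $|h_i|\le\|p_i\|\le1$ and, since $y_i>0$, that $h_i\ge-d_i$. Put $q_i^2=\mathbb E_v\|x_v^i\|^2$. On the rows of block $i-1$ (mod $L$) with $\chi=1$, positivity of $y_i$ gives

$$\eta\max\left(0,-(x_v^i)^T\xi\right)\le\eta+|y_i-p_i|.$$

Taking root mean squares and using the symmetry of $\xi$, we get $\eta q_i\le\sqrt2\eta+2d_i$. Hence

$$1-d_i^2=\|p_i\|^2\le h_i^2+L\eta^2+\eta^2q_i^2\le h_i^2+L\eta^2+(\sqrt2\eta+2d_i)^2.$$

The claim follows for small $\eta$ and large $\kappa$.

*Step 3: these factors are almost constant on block $j$.* Each $v$ occurs in only $L2^{n+1}$ rows. So, for large $\kappa$, all but a fraction $\delta$ of the $v$ satisfy $|y_i-p_i|\le\eta\delta$ on all their rows, for all $i\ne j$. For such $v$, the choice of $\xi$ opposite in sign to $x_v^i$ shows that $\|x_v^i\|_1\le h_i+\delta\le2$.

By (ii), after discarding a further fraction $2\delta$ of the $v$, the two indices $i$ with $\epsilon_{ij}\ne0$ satisfy $\|x_v^i\|_\infty<\delta$. Then $\|x_v^i\|^2\le2\delta$. By Chebyshev's inequality, $|(x_v^i)^T\xi|\le\delta^{1/4}$ except for a fraction $2\sqrt\delta$ of the $\xi$. Consequently, for all but a fraction $7\sqrt\delta$ of the pairs $(v,\xi)$, and for both values of $\chi$, we have on block $j$

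$$y_i=\eta h_i\left(1+O(\delta^{1/4})\right),\qquad i\ne j.$$

*Step 4: the remaining factor is far from its subspace.* On these rows, feasibility gives

$$y_j=(1-\chi\lambda^2)\left(1+O(\delta^{1/4})\right)\prod_{i\ne j}h_i^{-1}.$$

Since $h_i\le1$, the values of $y_j$ at $\chi=0$ and $\chi=1$ differ by at least $\lambda^2-O(\delta^{1/4})$. Every vector in the range of $A_j$ is constant on block $j$. Therefore

$$\mathrm{dist}^2(y_j,\mathrm{range}\,A_j)\ge\tfrac14(1-7\sqrt\delta)\left(\lambda^2-O(\delta^{1/4})\right)^2\ge\lambda^4/4-\eta$$

for small $\delta$. By (4), this proves (12). $\square$

## 6 Size of the threshold

**Theorem 6** *For fixed $L\ge2$ and $\kappa\to\infty$, we have $\rho_L(\kappa)=(C_L+o(1))\,\kappa^{2/(L+1)}$, where*

$$C_L=\frac{L+1}L\left[\frac{2L}{(L+1)^2}\left(\frac{4L(L+1)}{(2L+1)\sqrt{2\pi}}\right)^{L-1}\right]^{2/(L+1)}.$$

**Proof.** Put $N=L-1$. We first compute $I_L=\int_{R^N}D((x,0),1)\,dx$.

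Let $x>0$. The equation $(x,0)=T(u,r)$, with $u>0$ and $u\in H_t$, means that

$$r=u_L^2,\qquad u_i=\tfrac12\left(x_i+\sqrt{x_i^2+4u_L^2}\right),\quad i<L.$$

The product of the $u_i$ increases from $0$ to $\infty$ with $u_L$, so there is exactly one solution. It is the unique nearest point, by fact (b) in the proof of Theorem 1. Other signs of $x$ are handled by symmetry.

Write $r=r(x,t)$. By (8), $D((x,0),1)=\int_0^12r(x,t)\,dt/t$. By scaling, $\int r(x,t)\,dx=t^{(L+1)/L}\int r(x,1)\,dx$. Thus $I_L=\frac{2L}{L+1}\int r(x,1)\,dx$.

For $t=1$ and $\nu>0$, substitute $|x_i|=2\nu\sinh w_i$. The condition $|u_L|>\nu$ becomes $\nu^L\exp(\sum w_i)<1$. Hence

$$\int r(x,1)\,dx=\int_0^\infty2\nu\,\mathrm{vol}\{x:|u_L|>\nu\}\,d\nu=\frac{2\cdot4^N}{L+1}\left(\int_0^\infty\cosh w\,\exp\left(-\tfrac{L+1}Lw\right)dw\right)^N.$$

The last integral equals $L(L+1)/(2L+1)$, so

$$I_L=\frac{4L}{(L+1)^2}\left(\frac{4L(L+1)}{2L+1}\right)^N.$$

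An elementary minimization now gives

$$\min_{\alpha>0}\left[\kappa I_L(2\pi\alpha)^{-N/2}+N\alpha\right]=LC_L\,\kappa^{2/(L+1)}. \tag{13}$$

By (6) and (7),

$$L\rho_L(\kappa)=\min_{\sigma\ge0}\left[\kappa\,\mathbb ED(\sigma\circ g,1)+\|\sigma\|^2/\theta\right]. \tag{14}$$

For the upper bound, take $\sigma=(\sqrt\alpha,\ldots,\sqrt\alpha,0)$ and bound the Gaussian density by its maximum. Since $\theta\to1$, the bound follows from (13).

For the lower bound, let $\sigma$ be optimal in (14), with $\sigma_L$ its smallest component. Put $z=\sigma\circ g$ and $q=\kappa^{1/(L+1)}$. The upper bound implies that $\sigma_i=O(q)$ and $\mathbb ED(z,1)=O(q^{-N})$.

Consider the event that $|z_i|\ge\sigma_i/(2L)$ for all $i$. By the union bound, its probability is at least $1/2$. Every point of $H_1$ has a component of modulus at most one, so on this event $\mathrm{dist}(z,H_1)\ge\sigma_L/(2L)-1$. Hence $\sigma_L=O(1)$.

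Next, $D(z,1)\ge L/4$ on the cube $\|z\|_\infty\le1/2$, and this cube has probability at least $\prod_i(3\max(1,\sigma_i))^{-1}$. It follows that $\prod_{i<L}\max(1,\sigma_i)$ is at least a constant multiple of $q^N$. Since each $\sigma_i=O(q)$, we get $\sigma_i\to\infty$ for all $i<L$.

On the event considered above, any $u\in H_1$ within distance one of $z$ now has $u_L=o(1)$, uniformly. So $\mathrm{dist}(z,H_1)\ge\min(1,\sigma_L/(2L)-o(1))$ there, which forces $\sigma_L\to0$.

Finally, put $\alpha=(\sigma_1\cdots\sigma_N)^{2/N}$. By Fatou's lemma,

$$(2\pi\alpha)^{N/2}\,\mathbb ED(z,1)=\int_{R^N}\exp\Big(-\sum_{i<L}\frac{x_i^2}{2\sigma_i^2}\Big)\,\mathbb ED((x,z_L),1)\,dx\ge I_L-o(1).$$

Since $\|\sigma\|^2\ge N\alpha$ by AM-GM, (13) and (14) give the lower bound. $\square$

For example, $C_2\approx1.35$, $C_3\approx2.23$ and $C_5\approx5.56$. We close with three consequences of the results and their proofs.

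*Two factors.* For $L=2$, the Gaussian limit in the proof of Theorem 4 may have correlated components. That proof then gives hardness below $\frac12\min\mathbb E\Phi(a)$, where $a$ ranges over all centered Gaussian vectors in $R^2$. The lower bound in Theorem 6 also holds for this minimum, as independence was used only twice. The cube estimate remains true by Šidák's inequality [14], which states that the probability of a centered box under a centered Gaussian law is at least the product of the marginal probabilities. In the last step, the conditional law of $z_2$ given $z_1=x$ still tends to the point mass at zero. So the threshold for $L=2$ with free signs is $(C_2+o(1))\kappa^{2/3}$.

*Finding the signs alone.* Let $L\ge3$, and suppose that a polynomial-time method always returns signs with $\phi(s)\le\beta F^*$. It can be followed by Algorithm 1. Unless P = NP, Theorems 2 and 4 give

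$$\beta\ge\rho_L(\kappa)\left(\frac2{1+\sqrt\kappa}\right)^{2/L},$$

which has order $\kappa^{(L-1)/(L(L+1))}$ as $\kappa\to\infty$.

*The parameters used in [2].* These are $L=5$ and $\mu=0.5$, so $\kappa=3$. Theorem 2 gives a ratio below $1.14$ for given signs. To bound (7), take $u=\mathrm{sign}(g)$ in (6), and reverse the sign at the smallest $|g_i|$ if the product is negative. Then

$$\mathbb Eu_ig_i=\sqrt{2/\pi}-\tfrac1L\,\mathbb E\min_j|g_j|\ge\sqrt{2/\pi}-\sqrt{\pi/2}\,/L^2,$$

where we used the log-concavity bound $\Pr(|g_1|>x)\le\exp(-x\sqrt{2/\pi})$. With $c_i=\mathbb Eu_ig_i$, we obtain $\rho_5(3)\le3-2c_1^2<1.89$ for free signs, against the trivial ratio $3$.

## 7 Conclusions

For every fixed $L\ge3$ and fixed rational $\mu>0$, one projected gradient step from a Gaussian sample of the relaxation (9) achieves the best constant ratio for problem (2), unless NP $\subseteq$ BPP. For small $\mu$, knowledge of the signs reduces the order of this ratio from $\mu^{-2/(L+1)}$ to $\mu^{-1/L}$. The inner problems remain hard, and Algorithm 1 is asymptotically optimal for them, including the constant.

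Several questions remain open. We have not found the exact threshold for $L=2$ at finite $\kappa$. Our hardness result for the inner problem covers neither $L=2$ nor moderate values such as $\kappa=3$. The hard instances are not built from filter matrices, whose structure may allow better guarantees. The algorithms have not been tested numerically.
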